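# A Short Convergence Proof for Separating Hyperplanes from the Moment-/SOS-Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cutting planes for a box-constrained semialgebraic set can be computed by a hierarchy of semidefinite programs. Eggen, Kronqvist, Lundell and Volkwein showed that, if the set has nonempty interior, these programs and their duals are solvable and have no duality gap, and that their values converge to the 1-norm distance between the point to be cut off and the convex hull of the set. We give a short, self-contained proof of this theorem. It uses neither a Positivstellensatz nor semidefinite duality theory, and it rests on finite-dimensional separation and compactness. The central step is that a lexicographically maximal moment functional is a point evaluation, which is seen by reweighting it with a square. For a nonempty set, an interior point is needed only for the solvability of the sums-of-squares program. The same step also yields Putinar's Positivstellensatz for Archimedean quadratic modules.

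**Keywords.** Polynomial optimization, separating hyperplanes, moment-/SOS-hierarchy, Putinar's Positivstellensatz

## 1 Introduction

Outer approximation methods for mixed-integer nonlinear problems repeatedly need a linear inequality that holds on a set $S$ and fails at a given point $\bar x$. If $S$ is described by polynomial inequalities and variable bounds, the validity of such an inequality can be certified by sums of squares (SOS) of bounded degree, as in Lasserre's hierarchy [Las01].

Eggen, Kronqvist, Lundell and Volkwein [Egg+26] base a cutting plane algorithm on this idea. Their main result [Egg+26, Theorem 3.11] assumes that $S$ has nonempty interior. It states that the resulting semidefinite programs and their duals attain a common optimal value, which tends to $\operatorname{dist}_1(\bar x,\operatorname{conv}S)$ as the degree grows. Their proof combines a Slater point, strong conic duality, a moment bound from [LN07], an optimal solution of the exact separation problem, and Putinar's Positivstellensatz [Put93]. One could also argue through the semidefinite approximations of $\operatorname{conv}S$ in [Las09], but their convergence again rests on a Positivstellensatz.

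The real difficulty therefore lies in Putinar's theorem, for which several proofs are known. The original one uses the spectral theorem for commuting operators [Put93; Sch23]. A second, algebraic one works with maximal quadratic modules [Jac01; Mar08]. A third combines Pólya's theorem with an approximation argument [Sch05; Ave13]. Finally, Burgdorf, Scheiderer and Schweighofer [BSS12] use separation in infinite dimensions and the Krein–Milman theorem, and show that extreme positive functionals are multiplicative. For this last step they write a functional as a convex combination of two reweighted ones. The positivity of one of the two requires estimates for the Taylor polynomials of $\sqrt{1-x}$.

Our approach is closest to [BSS12] and shares its aim of finding a multiplicative maximizer. However, we never decompose a functional. We maximize $n+1$ values in lexicographic order, where $n$ is the number of variables, and compare the maximizer with its reweightings by $(1+\tau q)^2$. These are obviously admissible, and the term linear in $\tau$ shows that the maximizer is a point evaluation (Proposition 3.3). This one computation replaces the Positivstellensatz. In addition, a single separation in finite dimensions gives both the absence of a duality gap and an optimal moment vector.

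The individual devices have precedents. Lexicographic maximization is a standard way to produce extreme points. The variation in $\tau$ is the classical argument that a maximizer of a Rayleigh quotient is an eigenvector, and related optimality conditions appear in noncommutative optimization [Ara+23]. Reweighting by squares is an established tool for rounding SOS relaxations [BKS14; BKS17; GWX26]. We are not aware of an earlier proof that combines these devices as in Proposition 3.3.

The article is organized as follows. Section 2 fixes the notation and states the two programs. Section 3 proves the theorem (Theorem 3.4). Section 4 derives Putinar's theorem from the same argument, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Definitions and Notation

We write $\mathbb R[x]$ for the real polynomials in $x=(x_1,\dots,x_n)$ and $\mathbb R[x]_r$ for those of degree at most $r$. For $h\in\mathbb R[x]_1$, the vector $w_h\in\mathbb R^n$ collects the coefficients of the variables.

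Fix $g_1,\dots,g_k\in\mathbb R[x]$ and bounds $x^l\le x^u$ in $\mathbb R^n$. A constraint that is the zero polynomial has no effect on anything below, so we assume that there is none. Put $m:=k+n$ and

$$
g_0:=1,\qquad g_{k+i}:=(x_i-x_i^l)(x_i^u-x_i)\quad\text{for } i=1,\dots,n.
$$

The feasible set is the compact set

$$
S:=\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_k(x)\ge 0,\ x^l\le x\le x^u\}
=\{x\in\mathbb R^n\mid g_0(x)\ge0,\dots,g_m(x)\ge0\}.
$$

Its convex hull is compact as well. For $\bar x\in\mathbb R^n$ we set $\operatorname{dist}_1(\bar x,\operatorname{conv}S):=\inf_{z\in\operatorname{conv}S}\|\bar x-z\|_1$.

### 2.2 Separating Hyperplanes

We use the separation theorem in the following form.

**Theorem 2.1** ([Sch14, Theorem 1.3.7])**.** *Let $A$ and $B$ be disjoint nonempty convex subsets of a finite-dimensional real vector space. Then there is a linear functional $\ell\ne0$ with $\sup_A\ell\le\inf_B\ell$. If $A$ and $B$ are compact, the inequality can be made strict.*

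### 2.3 The moment-/SOS-hierarchy

Let $\nu_j:=\lceil\deg(g_j)/2\rceil$. Throughout, the order $r$ is an integer with $r\ge\max_j\nu_j\ge1$. The *truncated quadratic module* $Q_r\subseteq\mathbb R[x]_{2r}$ is the convex cone of all finite sums of polynomials

$$
g_jp^2\qquad\text{with } 0\le j\le m \text{ and } p\in\mathbb R[x]_{r-\nu_j}.
$$

Since leading forms of squares cannot cancel, this agrees with the definition in [Egg+26]. The cones $Q_r$ increase with $r$. Their union $Q$ consists of polynomials that are nonnegative on $S$, and it satisfies $q^2Q\subseteq Q$ for all $q\in\mathbb R[x]$.

A vector $\zeta=(\zeta_\alpha)_{|\alpha|\le2r}$ defines a linear functional on $\mathbb R[x]_{2r}$ by $L_\zeta(x^\alpha)=\zeta_\alpha$. The *localizing matrix* $\mathcal M_{r-\nu_j}(g_j\zeta)$ is the matrix of the quadratic form $p\mapsto L_\zeta(g_jp^2)$ on $\mathbb R[x]_{r-\nu_j}$ in the monomial basis. For $j=0$ it is the moment matrix. Given $\bar x\in\mathbb R^n$, the two programs of [Egg+26] are

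$$
\rho_r:=\sup\big\{h(\bar x)\ \big|\ h\in\mathbb R[x]_1,\ -h\in Q_r,\ \|w_h\|_\infty\le1\big\}
\tag{$\mathrm{SOS}_r$}
$$

and

$$
\begin{aligned}
\rho_r^*:=\inf_{\zeta,\,t}\quad&t_1+\dots+t_n\\
\text{s.t.}\quad&\zeta_0=1,\quad \mathcal M_{r-\nu_j}(g_j\zeta)\succeq0\quad\text{for } j=0,\dots,m,\\
&|L_\zeta(x_i)-\bar x_i|\le t_i\quad\text{for } i=1,\dots,n.
\end{aligned}
\tag{$\mathrm{MOM}_r$}
$$

It is convenient to work with functionals instead of matrices. Define

$$
\begin{aligned}
\mathcal L_r&:=\{L:\mathbb R[x]_{2r}\to\mathbb R\text{ linear}\mid L(1)=1,\ L\ge0\text{ on }Q_r\},\\
\mathcal L&:=\{L:\mathbb R[x]\to\mathbb R\text{ linear}\mid L(1)=1,\ L\ge0\text{ on }Q\}.
\end{aligned}
$$

For $L$ in either set, put $x^L:=(L(x_1),\dots,L(x_n))$. Then $L(h)=h(x^L)$ for all $h\in\mathbb R[x]_1$. The constraints on $\zeta$ in $(\mathrm{MOM}_r)$ say exactly that $L_\zeta\in\mathcal L_r$, and the best choice of $t$ is $t_i=|L_\zeta(x_i)-\bar x_i|$. Hence $(\mathrm{MOM}_r)$ is the problem

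$$
\rho_r^*=\inf_{L\in\mathcal L_r}\|\bar x-x^L\|_1. \tag{1}
$$

Convergence of functionals always means convergence at each monomial. Functionals on $\mathbb R[x]_{2r}$ are extended by zero on the monomials of higher degree.

## 3 Duality and Convergence for the Separating Hyperplane Hierarchy

We begin with two standard lemmas and include their short proofs. The first one turns the variable bounds into bounds on all moments (cf. [JH16]). Fix $R>0$ with $R^2\ge(x_i^l)^2+(x_i^u)^2$ for all $i$.

**Lemma 3.1.**

1) *If a linear functional $L$ on $\mathbb R[x]_{2r}$ is nonnegative on $Q_r$, then $|L(x^\alpha)|\le R^{|\alpha|}L(1)$ for $|\alpha|\le2r$. In particular, $L(1)>0$ unless $L=0$.*

2) *The set $\mathcal L$ is compact. If $L_r\in\mathcal L_r$ for all large $r$, then a subsequence of $(L_r)$ converges to an element of $\mathcal L$.*

*Proof.* 1) The identity

$$
(x_i^l)^2+(x_i^u)^2-x_i^2=2g_{k+i}+(x_i-x_i^l-x_i^u)^2
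$$

shows that $(R^2-x_i^2)x^{2\beta}\in Q_r$ for $|\beta|<r$. By induction, $L(x^{2\beta})\le R^{2|\beta|}L(1)$ for $|\beta|\le r$. Now write $\alpha=\beta+\gamma$ with $|\beta|,|\gamma|\le r$. Since $L$ is nonnegative on squares, the Cauchy–Schwarz inequality gives

$$
|L(x^\alpha)|\le\sqrt{L(x^{2\beta})L(x^{2\gamma})}\le R^{|\alpha|}L(1).
$$

2) By 1), the set $\mathcal L$ and all $\mathcal L_r$ lie in the countable product $\prod_\alpha[-R^{|\alpha|},R^{|\alpha|}]$, which is compact and metrizable. The conditions $L(1)=1$ and $L(q)\ge0$ for fixed $q\in Q$ are closed, and each $q\in Q$ lies in $Q_r$ for all large $r$. Both claims follow. □

The second lemma is the only place where an interior point enters (cf. [PS01; Mar08]). Its use for attainment is also well known; see [HMS26] for a recent general treatment.

**Lemma 3.2.** *If $S$ has nonempty interior, then $Q_r$ is closed in $\mathbb R[x]_{2r}$.*

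*Proof.* Let $N:=\dim\mathbb R[x]_r$. By factoring Gram matrices, each element of $Q_r$ can be written as $\sum_{j=0}^m\sum_{l=1}^Ng_jp_{jl}^2$ with $p_{jl}\in\mathbb R[x]_{r-\nu_j}$. The quadratic forms $p\mapsto\int_Sg_jp^2\,dx$ are positive definite, because $g_j\ge 0$ on $S$ and a nonzero polynomial cannot vanish on a ball. Along a convergent sequence in $Q_r$, the integrals over $S$ are bounded, and hence so are all $p_{jl}$. These converge along a subsequence, and their limits represent the limit of the sequence. □

The next result is the core of the proof.

**Proposition 3.3.** *For every $L\in\mathcal L$ and $f\in\mathbb R[x]$ there is a point $z\in S$ with $L(f)\le f(z)$.*

*Proof.* Put $f_0:=f$ and $f_i:=x_i$ for $i=1,\dots,n$. Among the elements of $\mathcal L$, keep those with the largest value at $f_0$. Among these, keep those with the largest value at $f_1$, and continue up to $f_n$. By Lemma 3.1, each step leaves a nonempty compact set. Choose $\Lambda$ in the last one and let $u_i:=f_i-\Lambda(f_i)$. We show by induction on $i=0,\dots,n$ that

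$$
\Lambda(u_iq)=0\qquad\text{for all }q\in\mathbb R[x]. \tag{2}
$$

Assume (2) for all indices $j<i$, and fix $q$. For real $\tau$ near $0$ we have $\Lambda((1+\tau q)^2)>0$. Since $(1+\tau q)^2Q\subseteq Q$, the functional

$$
\Lambda_\tau(p):=\frac{\Lambda\big((1+\tau q)^2p\big)}{\Lambda\big((1+\tau q)^2\big)}
$$

belongs to $\mathcal L$. The induction hypothesis gives $\Lambda_\tau(u_j)=0$, that is, $\Lambda_\tau(f_j)=\Lambda(f_j)$, for all $j<i$. So $\Lambda_\tau$ takes part in the maximization at $f_i$, and therefore $\Lambda_\tau(u_i)\le0$. As $\Lambda(u_i)=0$, this means

$$
2\tau\,\Lambda(u_iq)+\tau^2\Lambda(u_iq^2)\le0.
$$

This holds for small $\tau$ of both signs, which proves (2).

Let $z:=x^\Lambda$, so that $u_i=x_i-z_i$ for $i\ge1$. Expanding a polynomial $p$ around $z$ gives $p=p(z)+\sum_{i=1}^nu_iq_i$ with $q_i\in\mathbb R[x]$. Hence $\Lambda(p)=p(z)$ by (2). In particular, $g_j(z)=\Lambda(g_j)\ge0$ for all $j$, so $z\in S$. Finally, $f(z)=\Lambda(f)\ge L(f)$ by the first maximization. □

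We are ready for the main result. When $S$ has nonempty interior, it is [Egg+26, Theorem 3.11].

**Theorem 3.4.** *Let $S$ be nonempty and $\bar x\in\mathbb R^n$.*

1) *For every order $r$ we have $\rho_r=\rho_r^*$, and $(\mathrm{MOM}_r)$ has an optimal solution.*

2) *$\rho_r\to\operatorname{dist}_1(\bar x,\operatorname{conv}S)$ as $r\to\infty$.*

3) *If $S$ has nonempty interior, then $(\mathrm{SOS}_r)$ has an optimal solution $h_r$ for every order $r$, and $h_r(\bar x)\to\operatorname{dist}_1(\bar x,\operatorname{conv}S)$.*

*Proof.* Write $d:=\operatorname{dist}_1(\bar x,\operatorname{conv}S)$. If $h$ is feasible for $(\mathrm{SOS}_r)$ and $h(z)\le0$, then

$$
h(\bar x)\le w_h^\top(\bar x-z)\le\|\bar x-z\|_1.
$$

This applies to every $z\in\operatorname{conv}S$, and to $z=x^L$ for every $L\in\mathcal L_r$. Since $h=0$ is feasible, we obtain

$$
0\le\rho_r\le d\qquad\text{and}\qquad\rho_r\le\rho_r^*. \tag{3}
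$$

1) By the definition of $\rho_r$, the nonempty convex set

$$
D:=\{h\in\mathbb R[x]_1\mid\|w_h\|_\infty\le1,\ h(\bar x)>\rho_r\}
$$

does not meet $-Q_r$. Theorem 2.1 gives a linear functional $L\ne0$ on $\mathbb R[x]_{2r}$ with $-L(q)\le L(h)$ for all $q\in Q_r$ and $h\in D$. Taking $q=0$ shows that $L\ge0$ on $D$, and scaling $q$ shows that $L\ge0$ on $Q_r$. By Lemma 3.1 we can normalize $L(1)=1$, so that $L\in\mathcal L_r$.

Let $w$ be the vector of signs of $\bar x-x^L$. For every $c>\rho_r$, the polynomial $h=c+w^\top(x-\bar x)$ lies in $D$. Thus

$$
0\le L(h)=c-\|\bar x-x^L\|_1 .
$$

It follows that $\|\bar x-x^L\|_1\le\rho_r$. By (1) and (3), $L$ is optimal and $\rho_r=\rho_r^*$.

2) The values $\rho_r$ are nondecreasing, so by (3) they have a limit $\rho\le d$. By 1) there are $L_r\in\mathcal L_r$ with $\|\bar x-x^{L_r}\|_1=\rho_r$. Lemma 3.1 provides a subsequential limit $L\in\mathcal L$, and this satisfies $\|\bar x-x^L\|_1=\rho$. Proposition 3.3 gives

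$$
\ell(x^L)=L(\ell)\le\max_S\ell
$$

for every linear form $\ell$ on $\mathbb R^n$. Hence $x^L\in\operatorname{conv}S$ by Theorem 2.1, and so $\rho\ge d$.

3) Consider the feasible $h$ with $h(\bar x)\ge0$. They form a set that contains $0$, is closed by Lemma 3.2, and is bounded because $\|w_h\|_\infty\le1$ and $0\le h(\bar x)\le d$. The objective attains its maximum on this set at some $h_r$. Then $h_r(\bar x)=\rho_r$, which tends to $d$ by 2). □

**Remark 3.5.** Parts 1) and 2) also cover binary variables modeled by $\pm(x_i^2-x_i)\ge0$, for which $S$ has no interior point. For the standard hierarchy with a ball constraint, the absence of a duality gap without an interior point is due to Josz and Henrion [JH16].

In part 3), the assumption on the interior cannot simply be dropped, as a familiar degenerate constraint shows.

**Example 3.6.** Let $n=k=1$, $g_1=-x^2$, $[x^l,x^u]=[-1,1]$ and $\bar x=1$. Then $S=\{0\}$. For $\varepsilon>0$ we have

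$$
\varepsilon-x=\frac{(x-2\varepsilon)^2+g_1}{4\varepsilon}\in Q_1,
$$

so $\rho_r=1$ for all $r$. An optimal $h$ would satisfy $h(0)\le0$, $h(1)=1$ and $|w_h|\le1$, which forces $h=x$. Suppose that $-x=\sigma_0-\sigma_1x^2+\sigma_2(1-x^2)$ with sums of squares $\sigma_j$. Then $\sigma_0(0)=\sigma_2(0)=0$, so $x^2$ divides the right-hand side, which is impossible. Hence $(\mathrm{SOS}_r)$ has no optimal solution at any order.

## 4 Archimedean Case

Proposition 3.3 holds for polynomials $f$ of any degree and does not assume that $S$ is nonempty. It therefore also proves the Positivstellensatz that it replaced. This section is not needed for Theorem 3.4.

**Corollary 4.1** (Putinar's Positivstellensatz [Put93])**.** *Let $M$ be the set of all polynomials $\sigma_0+\sum_{j=1}^k\sigma_jg_j$ with sums of squares $\sigma_j$, and assume that $N-\sum_{i=1}^nx_i^2\in M$ for some $N\in\mathbb N$. If $f\in\mathbb R[x]$ is positive on $\{x\in\mathbb R^n\mid g_1(x)\ge0,\dots,g_k(x)\ge0\}$, then $f\in M$.*

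*Proof.* Choose the box $[-\sqrt N,\sqrt N]^n$. Then $g_{k+i}=N-x_i^2\in M$, so $Q=M$ and $S$ is the set in the statement. Suppose that $f\notin Q$. For each large $r$, separate $\{f\}$ from the cone $Q_r$ in $\mathbb R[x]_{2r}$ and normalize with Lemma 3.1. This gives $L_r\in\mathcal L_r$ with $L_r(f)\le0$. A subsequential limit $L\in\mathcal L$ satisfies $L(f)\le0$. Applying Proposition 3.3 to $-f$, we find $z\in S$ with $f(z)\le L(f)\le0$, a contradiction. □

## 5 Conclusion and Outlook

We have proved the duality and convergence theorem of [Egg+26] from finite-dimensional separation, compactness and the first-order condition for one quadratic function of a real parameter. Apart from the moment bounds, the only algebraic property behind the convergence is that a quadratic module is stable under multiplication by squares.

Because the argument passes to a limit, it gives no convergence rate. Sharp degree bounds for Putinar's theorem have recently been obtained or announced in [Blo+26; ZG26]. It would be interesting to know whether a version of (2) with error terms at finite order leads to useful rates by similarly short arguments.

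## References

[Ara+23] Mateus Araújo, Igor Klep, Andrew J. P. Garner, Tamás Vértesi, and Miguel Navascués. *First-order optimality conditions for non-commutative optimization problems*. 2023. arXiv:2311.18707.

[Ave13] Gennadiy Averkov. "Constructive proofs of some positivstellensätze for compact semialgebraic subsets of $\mathbb R^d$". In: *J. Optim. Theory Appl.* 158 (2013), pp. 410–418.

[BKS14] Boaz Barak, Jonathan Kelner, and David Steurer. "Rounding sum-of-squares relaxations". In: *Proc. STOC* (2014). arXiv:1312.6652.

[BKS17] Boaz Barak, Pravesh Kothari, and David Steurer. "Quantum entanglement, sum of squares, and the log rank conjecture". In: *Proc. STOC* (2017). arXiv:1701.06321.

[Blo+26] Alexander Taveira Blomenhofer, Sander Gribling, Didier Henrion, Milan Korda, Poornendu Kumar, Victor Magron, Lucas Slot, Luis Felipe Vargas, and Juan Vera. *Optimal degree bounds for sum-of-squares representations*. 2026. arXiv:2610.24638.

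[BSS12] Sabine Burgdorf, Claus Scheiderer, and Markus Schweighofer. "Pure states, nonnegative polynomials and sums of squares". In: *Comment. Math. Helv.* 87 (2012), pp. 113–140.

[Egg+26] Carl Eggen, Jan Kronqvist, Andreas Lundell, and Stefan Volkwein. *Separating Hyperplanes for Mixed-Integer Polynomial Optimization Problems*. Preprint, February 25, 2026.

[GWX26] Fernando Jeronimo Granha, Pei Wu, and Haochen Xu. *An Argmax Principle for Sum-of-Squares Relaxations on the Sphere*. 2026. arXiv:2608.02594.

[HMS26] Sami Halaseh, Victor Magron, and Mateusz Skomra. *Duality attainment and strict feasibility of the generalized moment problem and its relaxations*. 2026. arXiv:2604.15072.

[Jac01] Thomas Jacobi. "A representation theorem for certain partially ordered commutative rings". In: *Math. Z.* 237 (2001), pp. 259–273.

[JH16] Cédric Josz and Didier Henrion. "Strong duality in Lasserre's hierarchy for polynomial optimization". In: *Optim. Lett.* 10 (2016), pp. 3–10.

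[Las01] Jean B. Lasserre. "Global optimization with polynomials and the problem of moments". In: *SIAM J. Optim.* 11.3 (2001), pp. 796–817.

[Las09] Jean B. Lasserre. "Convex sets with semidefinite representation". In: *Math. Program.* 120 (2009), pp. 457–477.

[LN07] Jean B. Lasserre and Tim Netzer. "SOS approximations of nonnegative polynomials via simple high degree perturbations". In: *Math. Z.* 256.1 (2007), pp. 99–112.

[Mar08] Murray Marshall. *Positive Polynomials and Sums of Squares*. Vol. 146. Mathematical Surveys and Monographs. American Mathematical Society, Providence, RI, 2008.

[PS01] Victoria Powers and Claus Scheiderer. "The moment problem for non-compact semialgebraic sets". In: *Adv. Geom.* 1 (2001), pp. 71–88.

[Put93] Mihai Putinar. "Positive polynomials on compact semi-algebraic sets". In: *Indiana Univ. Math. J.* 42.3 (1993), pp. 969–984.

[Sch23] Konrad Schmüdgen. *Chapter 12: The moment problem on compact semi-algebraic sets (revised version)*. 2023. arXiv:2309.10052.

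[Sch14] Rolf Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. 2nd ed. Cambridge University Press, Cambridge, 2014.

[Sch05] Markus Schweighofer. "Optimization of polynomials on compact semialgebraic sets". In: *SIAM J. Optim.* 15.3 (2005), pp. 805–825.

[ZG26] Yuxiang Zhao and Ting Gan. *Sharp Degree Bounds for Putinar Certificates in Terms of the Positivity Margin via Analytic Sums of Squares*. 2026. arXiv:2610.26976.
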